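\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\vu}{\overline{v}}
\newcommand{\vl}{\underline{v}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{Subgradient Methods for Convex-Concave Problems\\ without Saddle-Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ouyang showed that two averaged sequences of function values of projected subgradient descent-ascent converge when a saddle-point exists, and asked whether the function values at the iterates converge. We remove the saddle-point assumption and allow a positive or infinite duality gap.

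For every convex-concave function $f$ on Hilbert spaces, we prove that if the subgradients used are bounded and the sum of the descent steps diverges slowly enough, then $f(x^k,y^k)\to\inf_x\sup_y f(x,y)$ without any averaging. Moreover, $x^k$ converges weakly to a minimax solution whenever one exists. One explicit pair of step-size sequences works for all semialgebraic problems and all problems with a saddle-point.

We also treat the original scheme, in which both variables share one step size. If the primal and dual values are finite, the asymptotic behavior of its averaged values depends on the problem alone. For definable problems with a feasible primal or dual, these averages converge to the limit of the values of the game restricted to two balls of the same growing radius. This limit can lie strictly inside the duality gap.
\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be nonempty closed convex subsets of real Hilbert spaces $\Hi_1$ and $\Hi_2$, and give $\Hi_1\times\Hi_2$ the product inner product. Let $f:X\times Y\to\R$ be convex in its first variable and concave in its second. Subgradients are taken relative to $X$ and $Y$. As in \cite{O}, the sets $\partial_xf(x,y)$ and $\partial_y(-f)(x,y)$ are supposed nonempty at every point of $X\times Y$. Our problem is
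\begin{equation}\label{problem}
\underset{x\in X}{\operatorname{minimize}}\quad \Phi(x):=\sup_{y\in Y}f(x,y).
\end{equation}
Its primal and dual values are
\[
\vu=\inf_{x\in X}\sup_{y\in Y}f(x,y),\qquad \vl=\sup_{y\in Y}\inf_{x\in X}f(x,y).
\]
We do not assume that these values are attained, equal, or finite.

\subsection{Related work}

Convergence of averaged subgradient descent-ascent goes back to Bruck \cite{Bruck} and to Nemirovski and Yudin \cite{NY}. Error bounds for this method and its variants appear in \cite{NO,Nes}. Ouyang \cite[Theorems~3.1 and~3.2]{O} assumed a saddle-point, bounded subgradients, and steps that are square summable but not summable. The conclusion there is that the weighted average $\bar f_k$ of the function values, and the value $f(\hat x_k,\hat y_k)$ at the weighted averages, tend to the saddle value. Convergence of $f(x^k,y^k)$ and of the iterates was left open. Last-iterate guarantees are available for anchored methods, for instance \cite{Sur}, on smooth problems with a saddle-point.

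Two papers on other algorithms are closest to our setting. Ryu, Liu and Yin \cite{RLY} proved value convergence results for Douglas--Rachford splitting without primal or dual solutions, provided strong duality holds. Tsuchiya, Louren\c{c}o, Muramatsu and Okuno \cite{TLMO} allowed a duality gap in semidefinite programming. They showed that modified objective values of certain interior-point methods converge to a number between the dual and primal values. We know of no earlier theorem that identifies the limit of subgradient descent-ascent in the presence of a gap.

\subsection{Comparison with related work}

The results below extend those of \cite{O} in three ways.
\begin{itemize}
\item Theorem~\ref{main}, our main result, keeps the Hilbert setting and the bounded subgradients of \cite{O}, drops the saddle-point, and gives $f(x^k,y^k)\to\vu$. It also gives both conclusions of \cite{O} when $\vu$ is finite, and weak convergence of $x^k$ when \eqref{problem} is solvable. The only change to the method is a shorter step in $x$. Unlike \cite{RLY}, it needs no strong duality. Unlike \cite{TLMO}, the limit is always the optimal value.
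\item Theorem~\ref{universal} concerns the unchanged method, under weaker conditions on the steps and subgradients. For every problem with finite $\vl$ and $\vu$, it describes $\bar f_k$ up to $o(1)$. Both theorems of \cite{O} are special cases.
\item Theorem~\ref{tame} identifies the limit for the unchanged method on definable problems, including all semidefinite programs with a feasible primal or dual.
\end{itemize}

Several ideas are borrowed. Moving one variable more slowly than the other is classical; see \cite{NV,Bor}. Lemma~\ref{suffix} adapts the suffix averaging argument of Shamir and Zhang \cite{SZ}. Comparisons between iterations and monotone flows are surveyed in \cite{PS}. The use of semialgebraic geometry to obtain a limit value follows Bewley and Kohlberg \cite{BK}, and also occurs in \cite{TLMO}.

\subsection{Outline}

Section~\ref{prelim} collects standard facts and two problems with a gap. Section~\ref{methods} contains the algorithm and the three theorems. Section~\ref{examples} computes some limits and tests the hypotheses. Section~\ref{conclusion} concludes.

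\section{Preliminaries}\label{prelim}

After a translation, we assume $0\in X$ and $0\in Y$. The projectors onto these sets are $\mathrm P_X$ and $\mathrm P_Y$. We write $X_r$ and $Y_r$ for their intersections with the closed balls of radius $r$ about $0$, and set
\[
W(r)=\inf_{x\in X_r}\sup_{y\in Y_r}f(x,y),\qquad F(x,y)=\partial_xf(x,y)\times\partial_y(-f)(x,y).
\]
Clearly $\vl\le\liminf_{r\to\infty}W(r)\le\limsup_{r\to\infty}W(r)\le\vu$. For $w=(p,q)$ and $c=(c_1,c_2)$, the inclusion $-c\in Fw$ means that, for all $(x,y)\in X\times Y$,
\begin{equation}\label{sub}
f(x,q)\ge f(w)-\innp{c_1,x-p},\qquad f(p,y)\le f(w)+\innp{c_2,y-q}.
\end{equation}
It follows that $F$ is monotone and that $f(\cdot,y)$ and $-f(x,\cdot)$ are weakly lower semicontinuous. We extend $\Phi$ by $+\infty$ outside $X$, so that it is convex and lower semicontinuous. Finally, $H_j=1+\frac12+\dots+\frac1j$.

\begin{fact}\label{minimax}
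The following statements hold.
\begin{enumerate}
\item {\rm\cite{Sion}} For $r\ge0$ and $\xi\in\Hi_1$,
\[
\inf_{x\in X_r}\big(\Phi(x)-\innp{\xi,x}\big)=\sup_{y\in Y}\inf_{x\in X_r}\big(f(x,y)-\innp{\xi,x}\big).
\]
\item {\rm\cite[Chapter~VI]{ET}} For $\lambda>0$ and $(a,b)\in\Hi_1\times\Hi_2$, the function $f(x,y)+(\norm{x-a}^2-\norm{y-b}^2)/(2\lambda)$ has a unique saddle-point $w$, and $((a,b)-w)/\lambda\in Fw$. Hence $F$ is maximally monotone.
\item {\rm\cite[Theorem~3.1]{Bre}} There is a unique Lipschitz curve $\zeta:[0,\infty)\to X\times Y$ with $\zeta(0)=0$ and $-\dot\zeta\in F\zeta$ almost everywhere. For each $l\ge0$, $\norm{\zeta(\tau+l)-\zeta(\tau)}$ is nonincreasing in $\tau$.
\end{enumerate}
\end{fact}

\begin{fact}[\cite{Gul}]\label{prox}
Suppose $\Phi(\chi_0)<\infty$. For $j\ge1$, let $\chi_j$ minimize $\Phi+\frac j2\norm{\cdot-\chi_{j-1}}^2$, and put $\xi_j=j(\chi_{j-1}-\chi_j)\in\partial\Phi(\chi_j)$. Then $\norm{\xi_j}$ is nonincreasing and $\Phi(\chi_j)\to\vu$.
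\end{fact}

If $\vu$ is finite, then also $\xi_j\to0$, since $\norm{\xi_j}^2/j\le\Phi(\chi_{j-1})-\Phi(\chi_j)$.

We call the problem \emph{semialgebraic} if both spaces are Euclidean and the graph of $f$ is semialgebraic. More generally, we call it \emph{definable} if this graph is definable in an o-minimal expansion of the real field.

\begin{fact}[\cite{vdD}]\label{omin}
Sets obtained from definable (respectively, semialgebraic) sets by first-order formulas are definable (respectively, semialgebraic). A definable function $\phi:[1,\infty)\to\R$ is eventually $C^1$ and monotone. A semialgebraic one grows at most polynomially.
\end{fact}

In particular, if such a $\phi$ is bounded, then $\lambda\phi'(\lambda)\to0$: the limit exists, and a nonzero limit would make $\phi$ unbounded.

The next two examples are used again in Section~\ref{examples}.

\begin{example}\label{contest}
Let $\mathcal C$ be the set of concave $C^1$ functions $[0,\infty)\to[1,\infty)$ with derivative in $(0,1]$. For $\varphi,\psi\in\mathcal C$, let
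\[
f(x,y)=\frac{\psi(y)}{\varphi(x)+\psi(y)},\qquad X=Y=[0,\infty).
\]
This function is convex-concave, its gradient has norm at most $1$, and $W(r)=f(r,r)$. If $\varphi$ and $\psi$ are both unbounded, then $\vl=0$ and $\vu=1$. If only $\varphi$ is unbounded, both values are $0$. If only $\psi$ is unbounded, both are $1$.
\end{example}

\begin{example}[\cite{VB}]\label{sdp}
Consider minimizing $x_1$ over $x\in\R^2$ subject to
\[
E(x)=\begin{pmatrix}0&x_1&0\\x_1&x_2&0\\0&0&x_1+1\end{pmatrix}\succeq0.
\]
The Lagrangian is $f(x,y)=x_1-\operatorname{tr}(yE(x))$, where $Y$ is the positive semidefinite cone with the Frobenius norm. Here $\vu=0$ and $\vl=-1$.
\end{example}

\section{Subgradient methods}\label{methods}

\subsection{Algorithm}

Starting from $(x^0,y^0)\in X\times Y$, let
\begin{equation}\label{alg}
x^{k+1}=\mathrm P_X(x^k-s_kg_k),\qquad y^{k+1}=\mathrm P_Y(y^k-t_kh_k),
\end{equation}
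where $d_k=(g_k,h_k)\in F(x^k,y^k)$, $s_k,t_k\ge0$ and $t_0>0$. The scheme of \cite{O} is the case $s_k=t_k$. We write $z^k=(x^k,y^k)$, $f_k=f(z^k)$, and
\[
\sigma_k=\sum_{i<k}s_i,\quad T_k=\sum_{i\le k}t_i,\quad \bar f_k=\frac1{T_k}\sum_{i\le k}t_if_i,\quad (\hat x_k,\hat y_k)=\frac1{T_k}\sum_{i\le k}t_iz^i.
\]
The first lemma is standard; compare \cite[Lemma~3.1]{O}.

\begin{lemma}\label{basic}
For all $(x,y)\in X\times Y$ and all $k$,
\begin{align}
2s_k\big(f_k-f(x,y^k)\big)&\le\norm{x^k-x}^2-\norm{x^{k+1}-x}^2+s_k^2\norm{g_k}^2,\label{X}\\
2t_k\big(f(x^k,y)-f_k\big)&\le\norm{y^k-y}^2-\norm{y^{k+1}-y}^2+t_k^2\norm{h_k}^2,\label{Y}\\
2T_k\big(f(\hat x_k,\hat y_k)-\bar f_k\big)&\le\norm{y^0-\hat y_k}^2+\textstyle\sum_{i\le k}t_i^2\norm{h_i}^2.\label{hat}
\end{align}
If $s_i=t_i$ for all $i$, then also $2T_k(\bar f_k-f(\hat x_k,\hat y_k))\le\norm{x^0-\hat x_k}^2+\sum_{i\le k}t_i^2\norm{g_i}^2$.
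\end{lemma}

\begin{proof}
Expand $\norm{x^{k+1}-x}^2\le\norm{x^k-s_kg_k-x}^2$ and use the subgradient inequality to get \eqref{X}. The proof of \eqref{Y} is the same. The other two bounds follow by summing with $y=\hat y_k$ or $x=\hat x_k$ and applying Jensen's inequality.
\end{proof}

\subsection{Convergence results with a shorter descent step}

Fix $\gamma\in(\frac12,1)$. In this subsection we assume
\begin{equation}\label{S}
\begin{gathered}
\norm{d_k}\le G,\qquad t_k=(k+1)^{-\gamma},\qquad \theta_k:=(k+1)s_k\text{ is nonincreasing},\\
\sigma_k\to\infty,\qquad \sigma_k^2=o(\log k).
\end{gathered}
\end{equation}
One admissible choice is $s_k=1/((k+1)\log(k+3))$. Both step sequences are square summable and not summable.

The sums $\sigma_k$ may diverge as slowly as we wish. Indeed, take integers $L_1<L_2<\cdots$ with $H_{L_{n+1}}\ge2H_{L_n}$, and let $\theta_k=\sum_{n:L_n>k}1/H_{L_n}$. Then $n\le\sigma_k\le n+2$ for $L_n\le k<L_{n+1}$.

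We record some consequences of \eqref{S}. The ratio $\varepsilon_k=s_k/t_k=\theta_k(k+1)^{\gamma-1}$ is nonincreasing. Since $\sigma_k\ge\theta_k\log(k+1)$ and $T_k\asymp k^{1-\gamma}$,
\begin{equation}\label{small}
\theta_k\sigma_k\to0,\qquad\theta_k\to0,\qquad\varepsilon_kT_k=O(\theta_k).
\end{equation}
The bound on $g_k$ gives, for all $i,m$ and $x\in X$,
\begin{equation}\label{lip}
\norm{x^i-x^m}\le G|\sigma_i-\sigma_m|,\qquad f(x,y^m)\ge f_m-G\norm{x-x^m}.
\end{equation}
Multiplying \eqref{Y} by $\varepsilon_k$ and summing gives, for $m\le n$,
\begin{equation}\label{Ys}
2\sum_{i=m}^{n-1}s_i\big(f(x^i,y)-f_i\big)\le\varepsilon_m\norm{y^m-y}^2-\varepsilon_n\norm{y^n-y}^2+G^2\sum_{i=m}^{n-1}s_it_i.
\end{equation}

\begin{lemma}\label{suffix}
Under \eqref{S}, $f_k\ge\bar f_k-o(1)$ and $f(\hat x_k,\hat y_k)\ge\bar f_k-o(1)$.
\end{lemma}

\begin{proof}
By \eqref{small}, $s_iT_i=o(t_i)$. Hence
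\[
\delta_k:=\frac1{T_k}\sum_{m\le k}t_m(\sigma_k-\sigma_m)=\frac1{T_k}\sum_{i<k}s_iT_i\to0.
\]
We have $\norm{\hat x_k-x^k}\le G\delta_k$. Concavity and \eqref{lip} give
\[
f(\hat x_k,\hat y_k)\ge\frac1{T_k}\sum_{m\le k}t_mf(\hat x_k,y^m)\ge\bar f_k-2G^2\delta_k.
\]

Now fix $k$ and put $S_m=\sum_{i=m}^kt_if_i/\sum_{i=m}^kt_i$. Sum \eqref{Y} from $m$ to $k$ with $y=y^m$. By \eqref{lip}, this yields $f_m-S_m\le G^2(\sigma_k-\sigma_m+t_m)$. Since $S_m-S_{m+1}=t_m(f_m-S_m)/\sum_{i=m+1}^kt_i$, we obtain
\[
\bar f_k-f_k=S_0-S_k\le G^2\sum_{m<k}\frac{t_m(\sigma_k-\sigma_m+t_m)}{(k-m)t_k}.
\]
For $m\le k/2$ the denominator is of order $T_k$, so these terms total $O(\delta_k+1/T_k)$. For $m>k/2$ we have $t_m\le2t_k$ and $\sigma_k-\sigma_m\le(k-m)s_m$, so these terms total $O(\theta_{\lfloor k/2\rfloor}+t_k\log k)$. Both totals tend to $0$.
\end{proof}

We next construct test points to replace the missing saddle-point. For $r\ge1$ and $\xi\in\Hi_1$, let
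\begin{align*}
\mu(r,\xi)&=\min\Big\{r,\ \inf_{x\in X_r}\big(\Phi(x)-\innp{\xi,x}\big)\Big\},\\
U(r,\xi)&=\{u\in Y: f(x,u)\ge\innp{\xi,x}+\mu(r,\xi)-1/r\ \text{ for all }x\in X_r\}.
\end{align*}
The number $\mu(r,\xi)$ is finite because $f(\cdot,0)$ has a continuous affine minorant. The set $U(r,\xi)$ is nonempty by Fact~\ref{minimax}(i).

If $\vu<\infty$, take $(\chi_j,\xi_j)$ from Fact~\ref{prox}, with $\chi_0$ a minimizer of $\Phi$ if there is one. If $\vu=\infty$, put $\xi_j=0$. Choose $u_j\in U(j,\xi_j)$ and $u_j'\in U(j,0)$, each with norm within $1$ of the infimum over its set. Define
\begin{equation}\label{kappa}
\begin{gathered}
\beta_j=1+\max_{i\le j}(\norm{u_i}+\norm{u_i'}),\qquad N_j=(j^2\beta_j)^{2/(1-\gamma)},\\
\kappa(k)=\log\max\big(\{1\}\cup\{j:N_j\le k\}\big).
\end{gathered}
\end{equation}
Thus $\kappa$ is nondecreasing and unbounded. It is built from $f,X,Y$ and $\gamma$, without reference to any run of the algorithm.

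\begin{lemma}\label{poly}
If $f$ has a saddle-point, or if the problem is semialgebraic, then $\kappa(k)\ge c\log k$ for some $c>0$ and all large $k$.
\end{lemma}

\begin{proof}
It suffices to bound $\beta_j$ by a polynomial. If $(x^*,y^*)$ is a saddle-point, then $\xi_j=0$, and $y^*\in U(j,0)$ for $j\ge\norm{x^*}$. So $\beta_j$ is bounded.

In the semialgebraic case, put
\[
\omega(r)=\sup_{\norm\xi\le r}\ \inf\{\norm u:u\in U(r,\xi)\}.
\]
For each $\xi$, some $u$ satisfies the inequality defining $U(r,\xi)$ with $1/(2r)$ in place of $1/r$. Since $\mu(r,\cdot)$ is $r$-Lipschitz, this $u$ lies in $U(r,\xi')$ whenever $\norm{\xi'-\xi}\le1/(4r^2)$. By compactness, $\omega(r)$ is finite. By Fact~\ref{omin}, it grows at most polynomially. The claim follows because $(\xi_j)$ is bounded.
\end{proof}

For the next two lemmas, assume \eqref{S} and
\begin{equation}\label{slow}
\sigma_k\le\kappa(k)\quad\text{for all large }k.
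\end{equation}
Let $k_j=\min\{k:\sigma_k\ge H_j\}$. For large $j$ we have $\log j\le H_{j-1}\le\kappa(k_{j-1})$, so $k_{j-1}\ge N_j\ge j^4$. Also $0\le\sigma_{k_j}-H_j\le\theta_0/k_j$. Hence, for large $j$,
\begin{equation}\label{epoch}
\sigma_{k_j}-\sigma_{k_{j-1}}=\frac1j+O(j^{-4}),\qquad \beta_j\le j^{-2}k_{j-1}^{(1-\gamma)/2},\qquad \max_{i\le k_j}\norm{x^i}=O(\log j).
\end{equation}
In particular, $x^i\in X_j$ for all $i\le k_j$ once $j$ is large.

\begin{lemma}\label{lower}
We have $\liminf\bar f_k\ge\vu$. If $\bar f_k\to\vu\in\R$, then $\norm{y^k}^2=o(T_k)$.
\end{lemma}

\begin{proof}
We may suppose $\vu>-\infty$. Let $k_{j-1}\le k<k_j$ with $j$ large. Then $f(x^i,u_j')\ge\min\{j,\vu\}-1/j$ for all $i\le k$. Summing \eqref{Y} gives
\[
0\le\norm{y^{k+1}-u_j'}^2\le\norm{y^0-u_j'}^2+O(1)+2T_k\big(\bar f_k-\min\{j,\vu\}+1/j\big).
\]
By \eqref{epoch}, $\norm{u_j'}^2=o(T_k)$. Both claims follow.
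\end{proof}

The upper bound is harder, since $x^k$ may be unbounded. We show that it stays within a bounded distance of the proximal sequence $(\chi_j)$, and that this distance converges.

\begin{lemma}\label{upper}
Suppose $\vu<\infty$.
\begin{enumerate}
\item For every $\delta>0$ there are points $\tilde x_k\in X$ such that
\[
\limsup\norm{\tilde x_k-x^k}\le G\delta,\qquad\limsup f(\tilde x_k,y^k)\le\vu,
\]
and $\limsup f(\tilde x_k,y)\le\vu$ for every $y\in Y$.
\item For every minimizer $x^*$ of $\Phi$, the sequence $\norm{x^k-x^*}$ converges.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{lip}, $f_i\le\Phi(\chi_0)+G\norm{x^i-\chi_0}$. Since $f(\cdot,0)$ has a continuous affine minorant, $f_i-f(x^i,0)\le C(1+\sigma_i)$ for a constant $C$. Summing \eqref{Y} with $y=0$ gives $\norm{y^k}^2=O(T_k\sigma_k)$. By \eqref{small},
\begin{equation}\label{kinetic}
\varepsilon_k\norm{y^k}^2\to0.
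\end{equation}

Consider the affine minorant $\ell_j(x)=\Phi(\chi_j)+\innp{\xi_j,x-\chi_j}$ of $\Phi$. For large $j$, write $m=k_{j-1}$, $n=k_j$, and
\[
A_j=\norm{x^n-\chi_j}^2,\qquad B_j=\varepsilon_n\norm{y^n}^2,\qquad D_j=\sum_{i=m}^{n-1}s_i\big(f_i-\ell_j(x^m)\big).
\]
We claim that, for some summable sequence $\eta_j\ge0$,
\begin{equation}\label{AB}
A_j\le A_{j-1}-2D_j+\eta_j,\qquad B_j\le B_{j-1}+2D_j+\eta_j.
\end{equation}

For the first inequality, sum \eqref{X} with $x=\chi_j$:
\[
A_j\le\norm{x^m-\chi_j}^2-2\sum_{i=m}^{n-1}s_i\big(f_i-\Phi(\chi_j)\big)+G^2\sum_{i=m}^{n-1}s_i^2.
\]
Since $\chi_{j-1}=\chi_j+\xi_j/j$, we have $\norm{x^m-\chi_j}^2\le A_{j-1}+\frac2j\innp{\xi_j,x^m-\chi_j}$. As $(\xi_j)$ is bounded, $\norm{\chi_j}=O(\log j)$. By \eqref{epoch}, replacing $1/j$ by $\sigma_n-\sigma_m$ therefore costs $O(j^{-4}\log j)$. This proves the first inequality.

For the second, note that $\ell_j(0)\le\Phi(x)-\innp{\xi_j,x}$ for every $x$. Taking $x=\chi_0$ shows that $\ell_j(0)$ is bounded above. Hence $\ell_j(0)\le\mu(j,\xi_j)$ for large $j$. For $m\le i<n$ it follows that
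\[
f(x^i,u_j)\ge\ell_j(x^i)-1/j\ge\ell_j(x^m)-O(1/j).
\]
Thus \eqref{Ys} gives
\[
-2D_j\le\varepsilon_m\norm{y^m-u_j}^2-\varepsilon_n\norm{y^n-u_j}^2+O(j^{-2})+G^2\sum_{i=m}^{n-1}s_it_i.
\]
By \eqref{epoch}, $\sqrt{\varepsilon_m}\norm{u_j}=O(j^{-2})$. Together with \eqref{kinetic}, this shows that the first two terms on the right equal $B_{j-1}-B_j+O(j^{-2})$. As $\sum s_it_i<\infty$, \eqref{AB} is proved.

Adding the inequalities \eqref{AB} shows that $A_j+B_j$ converges. Since $B_j\to0$, $A_j$ converges. For large $J<J'$,
\[
B_{J'}-B_J-\sum_{j>J}\eta_j\le2\sum_{j=J+1}^{J'}D_j\le A_J-A_{J'}+\sum_{j>J}\eta_j,
\]
so the series $\sum D_j$ converges. Boundedness of $A_j$ also gives
\[
\ell_j(x^{k_{j-1}})=\Phi(\chi_j)+O(\norm{\xi_j})\to\vu,
\]
whether $\vu$ is finite or $-\infty$.

(i): For $k_{J-1}\le k<k_J$, now take $m=k_J$ and $n=k_{\lceil e^\delta J\rceil}$. Then $\sigma_m-\sigma_k\to0$ and $\sigma_n-\sigma_m\to\delta$. By the preceding paragraph, the mean of $f_m,\dots,f_{n-1}$ with weights $s_i$ tends to $\vu$. Let $\tilde x_k$ be the corresponding mean of $x^m,\dots,x^{n-1}$. The distance bound follows from \eqref{lip}. By \eqref{kinetic} and $\varepsilon_m\le\varepsilon_k$, we have $\varepsilon_m\norm{y^m-y}^2\to0$, both for fixed $y$ and for $y=y^k$. The other two bounds now follow from \eqref{Ys} and convexity.

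(ii): If $\Phi$ has a minimizer, then $\xi_j=0$ and $\ell_j\equiv\vu$. The proof of \eqref{AB} then applies with $\chi_j\equiv x^*$ for any minimizer $x^*$, with the same $u_j$. So $\norm{x^{k_j}-x^*}$ converges. Finally, $\norm{x^k-x^{k_j}}=O(1/j)$ for $k_{j-1}\le k<k_j$.
\end{proof}

\begin{theorem}\label{main}
Let $f$ be any convex-concave function as in Section~1, and let $\kappa(k)\to\infty$ be given by \eqref{kappa}. Suppose that \eqref{S} holds and that $\sigma_k\le\kappa(k)$ for all large $k$. Then, from every starting point, the following hold.
\begin{enumerate}
\item $f(x^k,y^k)\to\vu$ and $\bar f_k\to\vu$, where $\vu\in[-\infty,+\infty]$.
\item If $\vu>-\infty$, then $f(\hat x_k,\hat y_k)\to\vu$.
\item If \eqref{problem} has a solution with finite value, then $x^k$ converges weakly to a solution.
\end{enumerate}
The condition $\sigma_k\le\kappa(k)$ is automatic if $f$ has a saddle-point or the problem is semialgebraic. For all such problems one may take
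\[
s_k=\frac1{(k+1)\log(k+3)},\qquad t_k=\frac1{(k+1)^{2/3}}.
\]
\end{theorem}

\begin{proof}
(i): Lemmas~\ref{suffix} and~\ref{lower} give $\liminf f_k\ge\vu$. If $\vu<\infty$, then \eqref{lip} and Lemma~\ref{upper}(i) give
\[
\limsup f_k\le\limsup\big(f(\tilde x_k,y^k)+G\norm{\tilde x_k-x^k}\big)\le\vu+G^2\delta
\]
for every $\delta>0$. So $f_k\to\vu$, and hence $\bar f_k\to\vu$.

(ii): Lemma~\ref{suffix} gives the lower bound. If $\vu$ is finite, Lemma~\ref{lower} gives $\norm{\hat y_k}^2=o(T_k)$, and \eqref{hat} gives the upper bound.

(iii): By Lemma~\ref{upper}(ii), $(x^k)$ is bounded. Let a subsequence converge weakly to $x$, and fix $\delta>0$. Along a further subsequence, $\tilde x_k$ converges weakly to some $\tilde x$. Lemma~\ref{upper}(i) and weak lower semicontinuity give $\Phi(\tilde x)\le\vu$ and $\norm{x-\tilde x}\le G\delta$. The solution set is closed and $\delta$ is arbitrary, so $x$ is a solution. If $x'$ is another weak cluster point, then $\innp{x^k,x-x'}$ converges by Lemma~\ref{upper}(ii). This forces $x=x'$, as in Opial's lemma.

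The last assertion follows from Lemma~\ref{poly} and $\sigma_k^2=o(\log k)$.
\end{proof}

\subsection{Convergence results with equal steps}

We return to the scheme of \cite{O}. Instead of \eqref{S}, assume
\begin{equation}\label{E}
s_k=t_k,\qquad\sum_{i\le k}t_i^2=o(T_k),\qquad\norm{d_k}\le G+M\norm{z^k},\qquad\sum_kt_k^2<\infty\ \text{ if }M>0.
\end{equation}
This implies $T_k\to\infty$ and $\max_{i\le k}t_i=o(\sqrt{T_k})$. The hypotheses of \cite{O} imply \eqref{E} with $M=0$. Allowing $M>0$ covers Lagrangians of conic programs. Put $T_{-1}=0$ and $I_k=[T_{k-1},T_k]$.

\begin{lemma}\label{track}
Assume \eqref{E}. Let $w=(p,q):[0,\infty)\to X\times Y$ be Lipschitz, and let $c=(c_1,c_2)$ be bounded and measurable with $-c\in Fw$ almost everywhere. Put $\rho(T)^2=1+T+\max_{[0,T]}\norm w^2$, and suppose $\int_0^T\norm{\dot w-c}=o(\rho(T))$. Then
\[
\max_{i\le k}\norm{z^{i+1}-w(T_i)}=o(\rho(T_k)),\qquad\sum_{i\le k}t_i^2\norm{d_i}^2=o(\rho(T_k)^2).
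\]
If also $\int_0^T\norm c=O(\rho(T))$, then $T_k\bar f_k=\int_0^{T_k}f(w)+o(\rho(T_k)^2)$.
\end{lemma}

\begin{proof}
By \eqref{sub}, $f\circ w$ is Lipschitz on a set of full measure, so it is locally integrable. Write $e_k=(a_k,b_k)=z^k-w(T_{k-1})$ and $\nu_k=t_k^2(1+\norm{d_k}^2)$. For almost every $\tau\in I_k$, \eqref{X} with $x=p=p(\tau)$ and \eqref{sub} give
\[
\norm{x^{k+1}-p}^2-\norm{x^k-p}^2\le2t_k\big(f(w)-f_k+\innp{c_2,b_k}\big)+O(\nu_k).
\]
Both the left side and $\norm{a_{k+1}}^2-\norm{a_k}^2+2\int_{I_k}\innp{\dot p,a_k}$ equal $2\innp{x^{k+1}-x^k,a_k}+O(\nu_k)$. Averaging over $I_k$, and arguing in the same way for $y$, we get
\begin{align}
\norm{a_{k+1}}^2-\norm{a_k}^2&\le2\int_{I_k}\big(f(w)-f_k+\innp{c_2,b_k}-\innp{\dot p,a_k}\big)+O(\nu_k),\label{ta}\\
\norm{b_{k+1}}^2-\norm{b_k}^2&\le2\int_{I_k}\big(f_k-f(w)+\innp{c_1,a_k}-\innp{\dot q,b_k}\big)+O(\nu_k).\label{tb}
\end{align}

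Let $K_k=\max\{\rho(T_{k-1}),\norm{e_0},\dots,\norm{e_k}\}$, which is nondecreasing and tends to infinity. Since $\norm{z^i}\le2K_i$,
\[
\sum_{i<k}\nu_i=O\Big(\sum_{i<k}t_i^2+M^2\sum_{i<k}t_i^2K_i^2\Big)=o(K_k^2).
\]
Here we used \eqref{E} and, when $M>0$, dominated convergence. Adding \eqref{ta} and \eqref{tb} and summing gives
\[
\max_{i\le k}\norm{e_i}^2\le\norm{e_0}^2+2K_k\int_0^{T_{k-1}}\norm{c-\dot w}+o(K_k^2)=o(K_k^2).
\]
So $K_k=\rho(T_{k-1})$ for large $k$, and the first two claims follow. Under the extra hypothesis, the inner product terms in \eqref{ta} and \eqref{tb}, summed up to $k$, are $o(\rho(T_k)^2)$. Summing the two inequalities separately proves the last claim.
\end{proof}

Let $\zeta$ be the curve of Fact~\ref{minimax}(iii), and put $\Psi(T)=\frac1T\int_0^Tf(\zeta)$.

\begin{theorem}\label{universal}
Assume \eqref{E}, and let $\vl$ and $\vu$ be finite. Then $\bar f_k-\Psi(T_k)\to0$. The numbers $\liminf\bar f_k$ and $\limsup\bar f_k$ lie in $[\vl,\vu]$ and do not depend on the starting point, the step sizes, or the choice of subgradients. If $\vl=\vu$, then $\bar f_k$ and $f(\hat x_k,\hat y_k)$ both converge to this value.
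\end{theorem}

\begin{proof}
Write $\zeta=(p,q)$. By \eqref{sub}, almost everywhere,
\begin{equation}\label{flow}
2\big(f(\zeta)-f(x,q)\big)\le-\tfrac{d}{d\tau}\norm{p-x}^2,\qquad2\big(f(p,y)-f(\zeta)\big)\le-\tfrac{d}{d\tau}\norm{q-y}^2.
\end{equation}
Integrating each inequality shows that the cluster values of $\Psi$ at infinity lie in $[\vl,\vu]$. Integrating their sum gives $\limsup\norm{\zeta(T)}^2/T\le2(\vu-\vl)$. So the first part of Lemma~\ref{track} applies with $w=\zeta$, $c=\dot\zeta$ and $\rho(T)^2=O(T)$. Its last part need not apply, because $\zeta$ may rotate. We compare values on blocks instead.

Set $z(\tau)=z^i$ for $T_{i-1}\le\tau<T_i$. Fix an integer $N$, let $T\to\infty$, and divide $[0,T]$ into $N$ blocks of length $\Delta=T/N$. Both $z^i$ and $z^{i+1}$ are within $o(\sqrt T)$ of $\zeta(\tau)$, uniformly in $i$ and $\tau\in I_i\cap[0,T]$. On a block $I=[a,a+\Delta]$, let $(\tilde x,\tilde y)$ and $\tilde\zeta=(\tilde p,\tilde q)$ be the means of $z$ and $\zeta$.

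Sum \eqref{X} with $x=\tilde p$, weighting each step by the fraction of $I_i$ inside $I$; steps with $t_i=0$ may be omitted. Also integrate the second inequality of \eqref{flow} with $y=\tilde y=\tilde q+o(\sqrt T)$. Jensen's inequality gives
\begin{align*}
2\int_If(z)-2\Delta f(\tilde p,\tilde y)&\le\norm{p(a)-\tilde p}^2-\norm{p(a+\Delta)-\tilde p}^2+o(T),\\
2\Delta f(\tilde p,\tilde y)-2\int_If(\zeta)&\le\norm{q(a)-\tilde q}^2-\norm{q(a+\Delta)-\tilde q}^2+o(T).
\end{align*}
Adding these, and repeating the argument with $f(\tilde x,\tilde q)$, we obtain
\[
2\Big|\int_I\big(f(z)-f(\zeta)\big)\Big|\le\norm{\zeta(a)-\tilde\zeta}^2-\norm{\zeta(a+\Delta)-\tilde\zeta}^2+o(T).
\]
Let $Q(\tau,l)=\norm{\zeta(\tau+l)-\zeta(\tau)}^2$, which is nonincreasing in $\tau$. The difference of squares above is affine in $\tilde\zeta$, so it equals
\[
\frac1\Delta\int_0^\Delta\big(Q(a,l)-Q(a+\Delta-l,l)\big)\,dl\le\frac1\Delta\int_0^\Delta\big(Q(a,l)-Q(a+\Delta,l)\big)\,dl.
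\]
These bounds telescope over the blocks, and their sum is at most $\max_{l\le\Delta}\norm{\zeta(l)}^2$. Therefore
\[
\limsup_{T\to\infty}\Big|\frac1T\int_0^Tf(z)-\Psi(T)\Big|\le\frac{\vu-\vl}{N}.
\]
Now let $N\to\infty$. The function $\frac1T\int_0^Tf(z)$ equals $\bar f_k$ at $T_k$ and is monotone on each $I_k$. Hence $\bar f_k-\Psi(T_k)\to0$, and $\bar f_k$ has the same lower and upper limits as $\Psi$.

If $\vl=\vu$, then $\norm{\zeta(T)}^2=o(T)$, so $\max_{i\le k}\norm{z^i}^2=o(T_k)$. Lemma~\ref{basic} then gives $f(\hat x_k,\hat y_k)-\bar f_k\to0$.
\end{proof}

To identify the limit, we use a different comparison curve. For $\lambda\ge1$, let $w_\lambda=(p_\lambda,q_\lambda)$ be the saddle-point of $f(x,y)+(\norm x^2-\norm y^2)/(2\lambda)$, and let $V(\lambda)$ be the saddle value. Thus $-w_\lambda/\lambda\in Fw_\lambda$.

\begin{lemma}\label{path}
The following statements hold.
\begin{enumerate}
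\item The curve $w_\lambda$ is Lipschitz, $\norm{w_\lambda}$ is nondecreasing, and $\norm{w_\lambda}/\lambda$ is nonincreasing.
\item $\Lambda V(\Lambda)-V(1)=\int_1^\Lambda f(w_\lambda)\,d\lambda$ for $\Lambda\ge1$.
\item If $\vu<\infty$ or $\vl>-\infty$, then $\norm{w_\lambda}^2=O(\lambda(1+|V(\lambda)|))$.
\item If $W(r)\to L\in[-\infty,\infty]$, then $V(\lambda)\to L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Let $\lambda'>\lambda$ and $e=w_{\lambda'}-w_\lambda$. Monotonicity of $F$ gives $\norm e^2\le(\lambda'/\lambda-1)\innp{w_\lambda,e}$. Hence $\innp{w_\lambda,e}\ge0$ and $\norm e\le(\lambda'-\lambda)\norm{w_\lambda}/\lambda$. All three claims follow.

(ii): The saddle inequalities give
\[
f(p_{\lambda'},q_\lambda)\le\frac{\lambda'V(\lambda')-\lambda V(\lambda)}{\lambda'-\lambda}\le f(p_\lambda,q_{\lambda'}).
\]
By \eqref{sub} and (i), the quotient is within $(\lambda'-\lambda)\norm{w_1}^2$ of $f(w_\lambda)$, and $f(w_\lambda)$ is Lipschitz in $\lambda$. Passing to Riemann sums proves (ii).

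(iii): Suppose $\Phi(x)<\infty$; the other case is symmetric. Strong convexity of the regularized function in its first variable gives
\[
\norm{x-p_\lambda}^2+\norm{q_\lambda}^2\le\norm x^2+2\lambda\big(\Phi(x)-V(\lambda)\big).
\]

(iv): For every $y\in Y$, $V(\lambda)\ge f(p_\lambda,y)+(\norm{p_\lambda}^2-\norm y^2)/(2\lambda)$. In particular, $V(\lambda)\ge W(\norm{p_\lambda})$. Any sequence $\lambda\to\infty$ has a subsequence on which either $\norm{p_\lambda}\to\infty$ or $p_\lambda$ converges weakly to some $p$. In the first case, $\liminf V\ge L$ on that subsequence. In the second, $\liminf V\ge\Phi(p)\ge\vu\ge L$. The bound $\limsup V\le L$ is symmetric.
\end{proof}

\begin{theorem}\label{tame}
Assume \eqref{E}. Suppose that the problem is definable, and that $\vu<\infty$ or $\vl>-\infty$. Then the following limits exist in $[-\infty,\infty]$ and agree:
\[
\lim_{k\to\infty}\bar f_k=\lim_{r\to\infty}\ \inf_{x\in X_r}\sup_{y\in Y_r}f(x,y).
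\]
\end{theorem}

\begin{proof}
The function $W$ and the curve $w_\lambda$ are definable. So $W$ has a limit $L$, and $V(\lambda)\to L$ by Lemma~\ref{path}(iv). We choose $\alpha\in[\frac12,1]$ and a scale $R(\lambda)$ such that
\begin{equation}\label{regvar}
\lambda w_\lambda'-\alpha w_\lambda=o(R(\lambda)).
\end{equation}

If $w_\lambda/\sqrt\lambda$ is bounded, apply the remark after Fact~\ref{omin} to its coordinates. This gives \eqref{regvar} with $\alpha=\frac12$ and $R(\lambda)=\sqrt\lambda$.

Otherwise, put $R(\lambda)=\norm{w_\lambda}$. Then $R/\sqrt\lambda$ is eventually increasing, while $R/\lambda$ is nonincreasing. So the definable function $\lambda R'/R$ has a limit $\alpha\in[\frac12,1]$. The same remark applied to $w_\lambda/R(\lambda)$ gives \eqref{regvar}.

In both cases $R^2\asymp\lambda+\norm{w_\lambda}^2$ for large $\lambda$, and $R/\sqrt\lambda$ is eventually nondecreasing. Hence $\int_1^\Lambda R(\lambda)\,d\lambda/\lambda=O(R(\Lambda))$. Now set
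\[
\lambda=1+\tau/\alpha,\qquad w(\tau)=w_\lambda,\qquad c(\tau)=w_\lambda/\lambda.
\]
Then $\rho\asymp R$, $\norm c=O(R/\lambda)$, and $\norm{\dot w-c}=o(R/\lambda)$ by \eqref{regvar}. Together with Lemma~\ref{path}(i), this verifies every hypothesis of Lemma~\ref{track}. With $\lambda_k=1+T_k/\alpha$, that lemma and Lemma~\ref{path}(ii),(iii) give
\[
T_k\bar f_k=\alpha\lambda_kV(\lambda_k)+o\big(\lambda_k(1+|V(\lambda_k)|)\big).
\]
Thus $\bar f_k=(1+o(1))V(\lambda_k)+o(1)\to L$.
\end{proof}

\section{Examples}\label{examples}

In all examples the algorithm uses ordinary gradients.

\subsection{Toy examples}

Take equal steps that are square summable and not summable. For $f(x,y)=xy$ on $\R^2$, the iteration is $z^{k+1}=(1+\mathrm it_k)z^k$ in complex notation. If $z^0\ne0$, the modulus has a finite positive limit, while the argument tends to infinity with vanishing increments. So $f(x^k,y^k)$ does not converge. This familiar example shows that the last-iterate conclusion of Theorem~\ref{main} fails for equal steps.

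For $f(x,y)=x+y$ on $\R^2$, equal steps give $f_k=x^0+y^0$ for every $k$, whereas $W\equiv0$. So Theorem~\ref{tame} must exclude the case $\vl=-\infty$, $\vu=\infty$.

\subsection{A game with a duality gap}

In Example~\ref{contest}, take $\varphi(r)=\psi(r)=1+r$. With equal steps, Theorem~\ref{tame} gives $\bar f_k\to\frac12$. With the explicit steps of Theorem~\ref{main}, $f(x^k,y^k)\to1=\vu$.

The same family shows that a problem-dependent condition such as \eqref{slow} is needed. Fix any steps as in \eqref{S}. Let $\varphi(r)=1+r$, and choose an unbounded $\psi\in\mathcal C$ growing so slowly that $\psi(T_k)=o(\sigma_k^{1/3})$. Starting from the origin, we have $y^i\le T_k$ for $i\le k$. Summing \eqref{X} with $x=\sigma_k^{1/3}$ gives
\[
\sum_{i<k}s_if_i\le\sigma_k^{2/3}\big(\psi(T_k)+\tfrac12\big)+O(1)=o(\sigma_k).
\]
Hence $\liminf f_k=0$, although $\vu=1$.

Definability cannot be dropped from Theorem~\ref{tame} either. Fix equal steps as in \eqref{E} and a starting point. Any member of $\mathcal C$ can be changed outside a given bounded interval so as to become bounded, or unbounded. Begin with exactly one of $\varphi,\psi$ unbounded. At stage $n$, Theorem~\ref{universal} provides an index $k\ge n$ at which $\bar f_k$ is within $1/n$ of the current value, $0$ or $1$. Freeze both functions on an interval containing $[0,n]$, the previously frozen interval, and the coordinates of $z^0,\dots,z^k$. Outside it, swap which function is unbounded. The limiting pair belongs to $\mathcal C$, and its run satisfies $\liminf\bar f_k=0$ and $\limsup\bar f_k=1$.

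\subsection{A semidefinite program}

In Example~\ref{sdp}, maximizing over $Y_r$ gives
\[
W(r)=\min_{\norm x\le r}\Big(x_1+r\sqrt{\nu(x)^2+\min\{x_1+1,0\}^2}\Big),\qquad\nu(x)=\tfrac12\Big(\sqrt{x_2^2+4x_1^2}-x_2\Big).
\]
For $r\ge2$ the expression being minimized is nonnegative unless $x_1\in[-2,0]$. On that interval, $r\nu(x)\ge r\nu(x_1,r)$, and $r\nu(x_1,r)\to x_1^2$ uniformly. Hence $\liminf W\ge\min(x_1+x_1^2)=-\frac14$. The points $x=(-\frac12,\sqrt{r^2-1/4})$ give the reverse bound.

By Theorem~\ref{tame}, the scheme of \cite{O} satisfies $\bar f_k\to-\frac14$, from every starting point and for all steps that are square summable and not summable. The primal and dual values are $0$ and $-1$.

\section{Conclusion}\label{conclusion}

Convergence of the function values of subgradient descent-ascent requires neither a saddle-point nor strong duality. With bounded subgradients and a sufficiently short descent step, the values at the iterates tend to $\inf\sup f$, and $x^k$ converges weakly to a solution when there is one. With equal steps and finite primal and dual values, the averaged values follow a function determined by the problem. In the definable case they tend to $\lim W(r)$.

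These results are asymptotic, and we claim no rate. It remains to find the fastest growth of $\sigma_k$ allowed in Theorem~\ref{main}, and to describe the equal-step scheme when $\vl=-\infty$ and $\vu=\infty$.

\end{document}
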